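# THE LAST ITERATE OF THE DOUBLE-PROJECTION ALGORITHM: SHARP BOUNDS FOR ANGLE-BOUNDED AND COCOERCIVE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Determinamos, a menos de constantes absolutas e sem restrição de dimensão, o erro de pior caso do último iterado do algoritmo de dupla projeção, para quaisquer passos fixados de antemão. Tratamos problemas de equilíbrio monótonos e Lipschitz, de ângulo limitado ou cocoercivos, em conjuntos compactos.

**PALAVRAS CHAVE.** Problema de equilíbrio, Último iterado, Paramonotonicidade.

**ABSTRACT**

We determine the dimension-free worst-case gap of the last iterate of the double-projection algorithm, and of the projected subgradient method, up to absolute constants and for every stepsize sequence fixed in advance. Two classes of nonsmooth monotone equilibrium problems are treated: angle-bounded problems, and mixed variational inequalities with a cocoercive operator. The feasible set is compact, the bifunction is Lipschitz in its first argument, and the subgradients are bounded and may carry unbiased noise. With the best stepsizes, the gap after $N$ iterations has order $\kappa N^{-1/2}\ln(e\sqrt N/\kappa)$ in the first class, where $\kappa\le\sqrt N$ measures the angle, and order $N^{-1/4}$ in the second.

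**KEYWORDS.** Equilibrium problem, Last iterate, Paramonotonicity, Subgradient methods.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanish on the diagonal and be convex in its second argument. The equilibrium problem asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We measure the error of $x\in C$ by

$$\operatorname{Gap}(x):=\max_{y\in C}\,[-f(x,y)]. \tag{1}$$

A basic example is the mixed variational inequality

$$f(x,y)=\langle F(x),y-x\rangle+\phi(y)-\phi(x), \tag{2}$$

where $\phi:\mathbb R^n\to\mathbb R$ is convex and possibly nonsmooth.

The double-projection algorithm (DPA) of Santos and Scheimberg (n.d.) takes one subgradient step per iteration and restores feasibility by reflections. Its iterates converge, without averaging, under a condition of paramonotonicity type. Related methods are studied in Bello Cruz and Iusem (2010), Santos and Scheimberg (2011) and Behling et al (2025). These convergence theorems leave open how accurate the $N$-th iterate is and how the stepsizes should be chosen.

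For convex minimization both questions are well understood; see Shamir and Zhang (2013), Jain et al (2021), Zamani and Glineur (2023), Defazio et al (2023) and Beretta et al (2026). Those proofs compare values of an objective function, which an equilibrium problem lacks. Last-iterate rates for extragradient-type methods, such as Gorbunov et al (2022), require a Lipschitz operator. The bounds of Bravo and Cominetti (2024) concern noisy iterations of a nonexpansive map. Other guarantees are obtained by changing the method, through averaging in Nemirovski et al (2009) or recursive regularization in Allen-Zhu (2018) and Chen and Luo (2024).

We answer both questions for the unmodified method on two classes of monotone problems. Let $D$ bound the diameter of $C$, and let $M$ bound the subgradients and the Lipschitz constant of $f(\cdot,y)$. Suppose that the $k$-th subgradient is multiplied by $\alpha_kD/M$, with $\alpha_k>0$ fixed in advance. Put $\tau_k:=\sum_{j=k}^{N-1}\alpha_j$ and $\omega_k:=\omega(\tau_k)$, where

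$$\omega(\tau):=\begin{cases}\kappa/(\kappa+\tau)&\text{for $\kappa$-angle-bounded problems (Definition 2)},\\ (1+\tau)^{-1/2}&\text{for (2) with $F$ cocoercive of modulus $D/M$}.\end{cases} \tag{3}$$

Define

$$R_m:=\Big(\omega_m^2+\sum_{k=m}^{N-1}\alpha_k^2\,\omega_{k+1}^2\Big)^{1/2},\qquad R:=\min_{0\le m\le N}R_m. \tag{4}$$

Our main result is that, in each class, the worst expected gap of the $N$-th iterate over all dimensions lies between $MDR/1500$ and $200\,MDR$. The upper bound allows unbiased noise, and the lower bound uses none. Optimizing $R$ gives the following orders, in units of $MD$.

| Class | Optimal stepsizes | Gap |
|---|---|---|
| $\kappa$-angle-bounded, $N\ge\kappa^2$ known | geometric decay | $\kappa N^{-1/2}\ln(e\sqrt N/\kappa)$ |
| $\kappa$-angle-bounded, one sequence for all $N$ | $\kappa^{1/3}(k+1)^{-2/3}$ | $(\kappa^2/N)^{1/3}$ |
| cocoercive, $N$ known | linear decay | $N^{-1/4}$ |

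We also obtain an error bound for every problem (2) with $F$ Lipschitz and paramonotone. To our knowledge, these are the first sharp last-iterate bounds for the subgradient method on nonsmooth problems that have neither an objective function nor a growth condition such as strong monotonicity.

The proof follows the variance of the iterates in a time window that advances and shrinks. Divided by the squared length of the window, this variance is nonincreasing up to discretization errors. The inequality plays the role of the regularizing effect for gradient flows in Brézis (1973). To derive it we test the iterates against one another, in the spirit of Kobayashi's inequality; see Peypouquet and Sorin (2010). For DPA this is possible because the reflections make the points $z^k$ exactly feasible.

Section 2 describes the two classes and proves an inequality for curves. Section 3 recalls the algorithm and proves the upper bound. Section 4 gives the matching examples and the optimal stepsizes.

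## 2. Preliminary results

**Definition 1** *The diagonal subdifferential of $f$ at $x$ is*
$$\partial_2f(x,x):=\{u: f(x,y)\ge\langle u,y-x\rangle\ \ \forall y\in\mathbb R^n\}.$$

Put $E(x,y):=-f(x,y)-f(y,x)$. The bifunction is *monotone* on $C$ if $E\ge0$ on $C\times C$. For three points, put

$$\Gamma(x,y,z):=f(x,y)+f(y,z)+f(z,x),$$
$$\Delta(x,y,z):=\Gamma(x,y,z)-\Gamma(z,y,x),\qquad \Sigma(x,y,z):=E(x,y)+E(y,z)+E(z,x).$$

Note that $\Sigma(x,y,z)=-\Gamma(x,y,z)-\Gamma(z,y,x)$.

**Definition 2** *Let $\kappa\ge1$ and $\delta\ge0$. A monotone bifunction is $\kappa$-angle-bounded with defect $\delta$ if, for all $x,y,z\in C$,*

$$\Delta(x,y,z)\le\kappa\,\Sigma(x,y,z)+\delta\,(\|x-y\|+\|y-z\|+\|z-x\|). \tag{5}$$

*When $\delta=0$ we call it $\kappa$-angle-bounded.*

The case $\kappa=1$, $\delta=0$ is 3-cyclic monotonicity, that is, $\Gamma\le0$. The $\kappa$-angle-bounded bifunctions form a convex cone. Adding a term $\phi(y)-\phi(x)$ changes neither $\Delta$ nor $\Sigma$.

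For the bifunction (2) we have $E(x,y)=\langle F(x)-F(y),x-y\rangle$ and

$$\Delta(x,y,z)=\langle F(y)-F(x),z-x\rangle-\langle F(z)-F(x),y-x\rangle. \tag{6}$$

Recall that a monotone $F$ is *paramonotone* if $E(x,y)=0$ implies $F(x)=F(y)$. Definition 2 is a symmetric relaxation of the notion of Brézis and Browder (1975), which appears in item (i) below; see also Baillon and Haddad (1977).

**Lemma 1** *Let $f$ have the form (2), with $F$ monotone on $C$.*

*i) If $\sigma\ge1$ and $\langle F(x)-F(y),y-z\rangle\le\sigma E(x,z)$ for all $x,y,z\in C$, then $f$ is $(2\sigma-1)$-angle-bounded.*

*ii) If $F$ is affine and paramonotone on $\mathbb R^n$, then $f$ is $\kappa$-angle-bounded for some $\kappa$.*

*iii) If $F$ is continuous and paramonotone on $C$, then for every $\delta>0$ inequality (5) holds for some $\kappa$.*

Proof:

i) The hypothesis says that $\Gamma(x,y,z)\le(\sigma-1)E(x,z)$, and $\Delta=2\Gamma+\Sigma$.

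ii) Let $B$ be the linear part of $F$ and $q(a):=\langle Ba,a\rangle$. If $q(a)=0$, then $Ba=0$ and $(B+B^T)a=0$, so $B^Ta=0$. Hence the form $\langle Ba,a'\rangle-\langle Ba',a\rangle$ is well defined on the quotient by the null space of $q$, where $q$ is positive definite. It is therefore at most $\kappa(q(a)+q(a'))$ for some $\kappa\ge1$. Now apply (6).

iii) On the compact set of pairs with $\|F(x)-F(y)\|\ge\delta$, the function $E$ is positive. Thus $\|F(x)-F(y)\|\le\delta+KE(x,y)$ on $C\times C$ for some $K$. By (6), we may take $\kappa=\max\{1,K\operatorname{diam}C\}$. □

For cocoercive operators, the excess in (5) is controlled by the distance of the three points from collinearity.

**Lemma 2** *Let $f$ have the form (2), with $E(x,y)\ge\|F(x)-F(y)\|^2$ on $C\times C$. Let $x,y,z\in C$, $\theta\in[0,1]$ and $h:=y-(1-\theta)x-\theta z$. Then, for every $H\ge1$,*
$$|\Delta(x,y,z)|\le5H\,\Sigma(x,y,z)+\frac{\|h\|^2}{2H}.$$

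Proof: Exchanging $x$ and $z$ if necessary, assume $\theta\ge1/2$. Substitute $z-x=(y-x-h)/\theta$ in the first term of (6), and $y-x=\theta(z-x)+h$ in the second. This gives
$$|\Delta|\le2E(x,y)+E(x,z)+\big(2\sqrt{E(x,y)}+\sqrt{E(x,z)}\big)\|h\|\le2\Sigma+\sqrt{5\Sigma}\,\|h\|.$$
Finally, $\sqrt{5\Sigma}\,\|h\|\le3H\Sigma+5\|h\|^2/(12H)$. □

For an interval $I=[a,b]$ of length $H>0$, define
$$\chi(s,t):=\operatorname{sgn}(s-t)-2(s-t)/H\qquad(s,t\in I).$$
Then $|\chi|\le1$ and $\int_I\chi(s,t)\,dt=0$.

**Lemma 3** *Let $w:I\to\mathbb R^n$ be Lipschitz. Let $\tilde w$ be $w$ minus its mean over $I$, and let $l$ be the best affine approximation of $w$ in $L^2(I)$. Put $v:=\int_I\|\tilde w\|^2$ and $v^\perp:=\int_I\|w-l\|^2$. Then:*

*i)* $\displaystyle\iint_{I^2}\langle w'(s),w(s)-w(t)\rangle\,ds\,dt=\frac H2\big(\|\tilde w(b)\|^2-\|\tilde w(a)\|^2\big)$.

*ii)* $\displaystyle\iint_{I^2}\chi(s,t)\langle w'(s),w(s)-w(t)\rangle\,ds\,dt\ge v+v^\perp-\frac H6\big(\|\tilde w(a)\|^2+\|\tilde w(b)\|^2\big)$.

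*iii)* $\partial v/\partial b=\|\tilde w(b)\|^2$ *and* $\partial v/\partial a=-\|\tilde w(a)\|^2$.

Proof:

i) Integrating in $t$ gives $H\int_I\langle\tilde w',\tilde w\rangle$.

ii) Let $Y(s):=\int_a^s\tilde w$ and $\mu:=\int_I\big(t-\frac{a+b}2\big)\tilde w(t)\,dt$. Then $Y(a)=Y(b)=0$ and
$$\int_I\chi(s,t)\tilde w(t)\,dt=2Y(s)+2\mu/H.$$
Integrating by parts, the left-hand side of (ii) equals
$$-\int_I\langle\tilde w',2Y+2\mu/H\rangle=2v-\frac2H\langle\tilde w(b)-\tilde w(a),\mu\rangle.$$
By orthogonality, $v-v^\perp=12\|\mu\|^2/H^3$. Hence
$$\frac2H\langle\tilde w(b)-\tilde w(a),\mu\rangle\le v-v^\perp+\frac H{12}\|\tilde w(b)-\tilde w(a)\|^2,$$
and (ii) follows.

iii) Differentiate $v=\int_a^b\|w\|^2-\|\int_a^bw\|^2/(b-a)$. □

## 3. The last iterate of the reflection-projection algorithm

### 3.1. The algorithm

Let $C=\{x:g(x)\le0\}$, where $g:\mathbb R^n\to\mathbb R$ is convex and negative somewhere. We recall the method of Santos and Scheimberg (n.d.).

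**Algorithm IA**

Given $x$, set $y^0:=x$. While $g(y^j)>0$, take $s^j\in\partial g(y^j)$ and set $y^{j+1}:=y^j-2g(y^j)s^j/\|s^j\|^2$.

**Proposition 1** (Lemmas 9 and 10, Konnov (1998)) *Algorithm IA stops after finitely many steps at a point $y\in C$, and $\|y-p\|\le\|x-p\|$ for all $p\in C$.*

**Algorithm DPA**

Step 0: Fix $x^0$ and parameters $\beta_k>0$, $\rho_k>0$, $\lambda_k\in(0,1]$. Set $k:=0$.

Step 1: Let $z^k$ be the output of Algorithm IA at $x^k$.

Step 2: Take $v^k\in\partial g(z^k)$ and $u^k\in\partial_2f(z^k,z^k)$. With $C_k:=\{y:g(z^k)+\langle v^k,y-z^k\rangle\le0\}$, set
$$x^{k+1}:=(1-\lambda_k)z^k+\lambda_kP_{C_k}\Big(z^k-\frac{\beta_k}{\max\{\rho_k,\|u^k\|\}}u^k\Big).$$
Increase $k$ and return to Step 1.

The original algorithm stops at a solution if $x^{k+1}=z^k$. We omit this test because we shall allow noise. It is never met in the examples of Theorem 2.

The upper bound uses only the following properties, which make sense for any compact convex $C$.

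**Definition 3** *Let $\beta_k>0$ be deterministic. Let $\{\mathcal F_k\}$ be a filtration, with conditional expectations $\mathbb E_k$. An adapted sequence $\{z^k\}\subset C$ is admissible if there are $\mathcal F_{k+1}$-measurable vectors $u^k$ such that*
$$\mathbb E_ku^k\in\partial_2f(z^k,z^k),\qquad\mathbb E\|u^k\|^2\le M^2,$$
$$\|z^{k+1}-p\|\le\Big\|z^k-\frac{\beta_k}Mu^k-p\Big\|\qquad\forall p\in C. \tag{7}$$

Since $C\subseteq C_k$, Proposition 1 shows that DPA generates an admissible sequence when $\lambda_k=1$, $\rho_k=M$ and $\|u^k\|\le M$. This remains true if $u^k$ is only an unbiased estimate of a diagonal subgradient. The projected subgradient method $z^{k+1}=P_C(z^k-\beta_ku^k/M)$ also satisfies (7).

Throughout this section $\{z^k\}$ is admissible and the following conditions hold.

(A1) The diameter of $C$ is at most $D$.

(A2) $f$ is monotone on $C$, and $|f(x,y)-f(x',y)|\le M\|x-x'\|$ for all $x,x',y\in C$.

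We also assume one of the next two conditions, with the corresponding function $\omega$ from (3).

(A3) $f$ is $\kappa$-angle-bounded with defect $\nu M$, where $\nu\in[0,1]$.

(A4) $f$ has the form (2), and $\langle F(x)-F(y),x-y\rangle\ge\frac DM\|F(x)-F(y)\|^2$ on $C\times C$. In this case we set $\nu:=0$.

Put $\alpha_k:=\beta_k/D$. Dividing points by $D$, subgradients by $M$ and $f$ by $MD$, we may take $M=D=1$. We do so until the statement of Theorem 1, and in all later proofs. By (A2), $f$ is continuous on $C\times C$, and $0\le\operatorname{Gap}\le1$ on $C$.

### 3.2. An inequality on time windows

We first bound the spreading caused by noise.

**Lemma 4** *For $i\le k$ we have $\mathbb E\|z^k-\mathbb E_iz^k\|^2\le\sum_{j=i}^{k-1}\alpha_j^2$.*

Proof: Let $j\ge i$ and $p:=\mathbb E_iz^j\in C$. By (7),
$$\mathbb E\|z^{j+1}-\mathbb E_iz^{j+1}\|^2\le\mathbb E\|z^{j+1}-p\|^2\le\mathbb E\|z^j-p\|^2-2\alpha_j\mathbb E\langle\mathbb E_ju^j,z^j-p\rangle+\alpha_j^2.$$
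Let $(z,u)$ and $(z',u')$ be independent samples from the conditional law of $(z^j,\mathbb E_ju^j)$ given $\mathcal F_i$. Then $\mathbb E_i\langle\mathbb E_ju^j,z^j-p\rangle$ is half the mean of $\langle u-u',z-z'\rangle$. This quantity is at least $E(z,z')\ge0$. The result follows by induction. □

Let $t_k:=\sum_{j<k}\alpha_j$ and $T:=t_N$. Let $w:[0,T]\to C$ be the piecewise affine curve with $w(t_k)=z^k$. Put $\xi^k:=u^k-\mathbb E_ku^k$. These vectors are orthogonal in $L^2$, and $\mathbb E\|\xi^k\|^2\le1$. For $s\in[t_k,t_{k+1})$, write $z(s),u(s),\xi(s),\alpha(s)$ for $z^k,u^k,\xi^k,\alpha_k$.

For a window $I=[a,b]\subseteq[0,T]$ of length $H$, define, in the notation of Lemma 3,
$$V:=\mathbb Ev,\quad V^\perp:=\mathbb Ev^\perp,\quad P:=\mathbb E\|\tilde w(a)\|^2,\quad Q:=\mathbb E\|\tilde w(b)\|^2,\quad A:=\int_I\alpha(s)\,ds.$$
Finally, let
$$\psi(s,t):=\mathbb E\langle w'(s),w(s)-w(t)\rangle,\qquad\bar f(s,t):=\mathbb Ef(z(s),z(t)).$$

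**Lemma 5** *The following hold away from the points $t_k$.*

*i) We have $\|w'(s)\|\le\|u(s)\|$ and $\|w(s)-z(s)\|\le\alpha(s)\|u(s)\|$. For all $p\in C$,*
$$\langle w'(s),w(s)-p\rangle\le f(z(s),p)+\langle\xi(s),p-z(s)\rangle+\alpha(s)\|u(s)\|^2. \tag{8}$$

*ii) There is a function $\varepsilon\ge0$ such that $\psi\le\bar f+\varepsilon$ and $\iint_{I^2}\varepsilon\le\frac72HA$ for every window $I$.*

Proof:

i) Let $s\in(t_k,t_{k+1})$. Taking $p=z^k$ in (7) gives the first two bounds. Squaring (7) gives
$$\langle w'(s),z^k-p\rangle+\frac{\alpha_k}2\|w'(s)\|^2\le\langle u^k,p-z^k\rangle+\frac{\alpha_k}2\|u^k\|^2.$$
Add $\langle w'(s),w(s)-z^k\rangle\le\alpha_k\|w'(s)\|^2$ and use Definition 1 to get (8).

ii) Apply (8) with $p=z(t)$. Since $\mathbb E\langle\xi(s),z(s)\rangle=0$ and $\mathbb E\langle w'(s),z(t)-w(t)\rangle\le\alpha(t)$, we may take
$$\varepsilon(s,t):=\alpha(s)+\alpha(t)+|\mathbb E\langle\xi(s),z(t)\rangle|.$$
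The first two terms integrate to $2HA$.

For the third, fix $t\in I\cap(t_k,t_{k+1})$. Let $\ell_j$ be the length of $I\cap[t_j,t_{j+1}]$, so that $A=\sum_j\ell_j\alpha_j$. Let $i$ be the first index with $\ell_i>0$. We must bound $\sum_j\ell_j|\mathbb E\langle\xi^j,z^k\rangle|$. The terms with $j\ge k$ vanish, so assume $i<k$ and put $B:=\sum_{i<j<k}\alpha_j^2$.

For suitable deterministic signs, Lemma 4 shows that the terms with $i<j<k$ add up to
$$\mathbb E\Big\langle\sum_{i<j<k}\pm\alpha_j\xi^j,\ z^k-\mathbb E_{i+1}z^k\Big\rangle\le B.$$
By the same lemma, the term $j=i$ is at most
$$\ell_i(\alpha_i^2+B)^{1/2}\le\ell_i\alpha_i+\tfrac12(\ell_i^2+B).$$
The total is at most $\frac32(\ell_i\alpha_i+B)\le\frac32A$. Integrating in $t$ completes the proof. □

The next inequality is the main step.

**Proposition 2** *Let $I$ be a window of length $H\ge1$. Under (A3) put $\kappa_H:=\kappa$, and under (A4) put $\kappa_H:=5H$. Then*
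$$(3\kappa_H-1)Q-(3\kappa_H+1)P+\frac{6V}H\le48\kappa_HA+6\nu\sqrt{HV}. \tag{9}$$

Proof: For $r<s<t$ in $I$, let
$$\begin{aligned}\Theta(r,s,t)&:=(\Delta-\kappa_H\Sigma)(z(t),z(s),z(r))\\&=(\kappa_H+1)\,\Gamma(z(t),z(s),z(r))+(\kappa_H-1)\,\Gamma(z(r),z(s),z(t)).\end{aligned}$$
Integrate over all such triples. In the first cycle, the value $f(z(\sigma),z(\sigma'))$ receives weight $H-(\sigma-\sigma')$ if $\sigma>\sigma'$, and weight $\sigma'-\sigma$ if $\sigma<\sigma'$. In both cases the weight is $\frac H2(1+\chi(\sigma,\sigma'))$. In the second cycle it is $\frac H2(1-\chi(\sigma,\sigma'))$. Hence
$$\iint_{I^2}(\kappa_H+\chi)\bar f=\frac1H\,\mathbb E\iiint_{r<s<t}\Theta. \tag{10}$$

We claim that
$$\iint_{I^2}(\kappa_H+\chi)\bar f\le V^\perp+HA+\nu H\sqrt{HV}. \tag{11}$$

Assume (A3). By (5), the right-hand side of (10) is at most $\frac\nu2\iint_{I^2}\mathbb E\|z(s)-z(t)\|$. We have $\iint_{I^2}\mathbb E\|w(s)-w(t)\|^2=2HV$. Lemma 5(i) and the Cauchy–Schwarz inequality therefore give the bound $\frac\nu2(H\sqrt{2HV}+2HA)$, which implies (11).

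Assume (A4). Let $d(s):=z(s)-l(s)$, with $l$ as in Lemma 3. Apply Lemma 2 to $z(r),z(s),z(t)$ with $\theta=(s-r)/(t-r)$. Since $l$ is affine, $h=d(s)-(1-\theta)d(r)-\theta d(t)$. Thus
$$\Theta\le\frac{\|h\|^2}{2H}\le\frac1H\big(\|d(r)\|^2+\|d(s)\|^2+\|d(t)\|^2\big).$$
So the right-hand side of (10) is at most
$$\frac12\mathbb E\int_I\|d\|^2\le V^\perp+\mathbb E\int_I\|z-w\|^2\le V^\perp+A.$$
The last step uses $\|z-w\|^2\le\|z-w\|\le\alpha\|u\|$. This proves (11).

Since $0\le\kappa_H+\chi\le2\kappa_H$, Lemma 3, Lemma 5(ii) and (11) yield
$$\frac{\kappa_HH}2(Q-P)+V+V^\perp-\frac H6(P+Q)\le\iint_{I^2}(\kappa_H+\chi)\psi\le V^\perp+8\kappa_HHA+\nu H\sqrt{HV}.$$
Cancel $V^\perp$ and multiply by $6/H$. □

### 3.3. Convergence analysis of Algorithm DPA

We next show that a small variance in the final window forces a small gap at the last iterate.

**Proposition 3** *Suppose that $T\ge1$, and let $V$ and $A$ refer to $I=[T-1,T]$. Then*
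$$\mathbb E\operatorname{Gap}(z^N)\le16\sqrt V+18\sqrt A.$$

Proof: Since $\operatorname{Gap}\le1$, we may assume $A\le1$. Consider the windows $J=[a,T]$ with $T-1\le a\le T-\frac12$, and mark their quantities by a subscript.

Monotonicity gives $\iint_{J^2}\bar f\le0$. By Lemmas 3(i) and 5(ii), $Q_J\le P_J+7A$. By Lemma 3(iii), the integral of $P_J$ with respect to $a$ is at most $V$. So for some $J$ we have $P_J\le2V$, and hence $Q_J\le2V+7A$. By Jensen's inequality, the means of $w$ over $J$ and over $I$ are at mean square distance at most $2V$. Therefore
$$\mathbb E\int_I\|z^N-w\|\le\sqrt{2V+7A}+\sqrt{2V}+\sqrt V\le4\sqrt V+3\sqrt A. \tag{12}$$

Let $\pi(s):=2(s-T+1)$, so that $0\le\pi\le2$ on $I$ and $\int_I\pi=1$. For every $y\in C$, integration by parts and (A1) give
$$\int_I\pi\langle w',w-y\rangle=\int_I\big(\|z^N-y\|^2-\|w-y\|^2\big)\ge-2\int_I\|z^N-w\|.$$
By (A2),
$$f(z(s),y)\le f(z^N,y)+\|z^N-w(s)\|+\alpha(s)\|u(s)\|.$$
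Multiply (8), with $p=y$, by $\pi$ and integrate. With $X:=\int_I\pi\xi$ we obtain
$$-f(z^N,y)\le4\int_I\|z^N-w\|+2\int_I\alpha\,(\|u\|+\|u\|^2)+\|X\|+\int_I\pi\langle\xi,z^0-z\rangle.$$
The right-hand side does not depend on $y$. Its last term has mean zero, and $\mathbb E\|X\|^2\le4\sum_j\ell_j^2\le4A$. By (12),
$$\mathbb E\operatorname{Gap}(z^N)\le16\sqrt V+14\sqrt A+4A,$$
and $A\le\sqrt A$. □

**Theorem 1** *Assume (A1), (A2) and either (A3) or (A4). For every admissible sequence, every $N\ge1$ and every $m\in\{0,\dots,N\}$,*
$$\mathbb E\operatorname{Gap}(z^N)\le MD\Big(200\,R_m+48\,\nu\ln\frac1{\omega_m}\Big).$$
*In particular, $\mathbb E\operatorname{Gap}(z^N)\le200\,MDR$ when $\nu=0$.*

Proof: If $\tau_m<1$, then $\omega_m\ge1/2$ and the bound is trivial. Assume $\tau_m\ge1$.

For $H\ge1$, define $I_H=[a(H),b(H)]$ by
$$I_1=[T-1,T],\qquad a'(H)=-\frac{3\kappa_H+1}2,\qquad b'(H)=-\frac{3\kappa_H-1}2.$$
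The length of $I_H$ is $H$. Under (A3) we have $T-a(H)\le1+2\kappa(H-1)$. Under (A4) we have $T-a(H)\le4H^2-3$. In both cases,
$$\omega(T-a(H))\ge\frac1{2H}. \tag{13}$$

Let $H_0\ge1$ satisfy $a(H_0)=t_m$. On $[1,H_0]$ put $W(H):=V(I_H)/H^3$. Lemma 3(iii) gives $dV/dH=b'Q-a'P$. Thus (9) is exactly the inequality
$$-W'(H)\le\frac{24\,\kappa_HA(I_H)}{H^3}+\frac{3\nu\sqrt{W(H)}}H. \tag{14}$$

We integrate the first term on the right. For fixed $s$, the set of $H\in[1,H_0]$ with $s\in I_H$ is empty or an interval $[H_-,H_+]$. Since $\kappa_H\le-b'(H)$ and $a(H_-)\le s\le b(H_+)$,
$$\int_{H_-}^{H_+}\frac{\kappa_H}{H^3}\,dH\le\frac{b(H_-)-b(H_+)}{H_-^3}\le\frac1{H_-^2}\le4\,\omega(T-s)^2.$$
The last step uses (13) and the fact that $\omega$ decreases. Put $S:=\sum_{k=m}^{N-1}\alpha_k^2\omega_{k+1}^2$. By Fubini's theorem,
$$\int_1^{H_0}\frac{\kappa_HA(I_H)}{H^3}\,dH\le4\int_{t_m}^T\alpha(s)\,\omega(T-s)^2\,ds\le4S.$$

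By (A1), $V(I_H)\le H/2$. So (13) gives $W(H_0)\le2\omega_m^2$. Let $W^*$ be the maximum of $W$ on $[1,H_0]$. Integrating (14), we get
$$W^*\le2\omega_m^2+96S+3\nu\sqrt{W^*}\ln H_0,$$
and consequently
$$\sqrt{V(I_1)}\le\sqrt{W^*}\le10R_m+3\nu\ln H_0.$$

Under (A3), $H_0=1+2(\tau_m-1)/(3\kappa+1)\le1/\omega_m$. Under (A4), $\nu=0$. Finally, $\omega\ge1/2$ on $[0,1]$, so $A(I_1)\le4S\le4R_m^2$. Proposition 3 now gives the result. □

## 4. Worst-case examples and optimal stepsizes

When $\nu=0$, Theorem 1 is sharp for every stepsize sequence. The examples below use a maximum of linear functions to supply a new orthogonal direction at each step, a device also used by Bassily et al (2020). Each new direction then feeds a damped rotation whose frequency is matched to the remaining time.

**Theorem 2** *Fix $M,D>0$, $N\ge1$ and one of the two classes: (A3) with given $\kappa$ and $\nu=0$, or (A4). Fix any parameters $\lambda_k,\beta_k,\rho_k$ of DPA, and compute $R$ from*
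$$\alpha_k:=\frac{M\lambda_k\beta_k}{D\max\{\rho_k,M/4\}}.$$
*Then there is a problem of that class in $\mathbb R^{3N+3}$, satisfying (A1), (A2) and Slater's condition, on which a run of DPA with exact subgradients of norm $M/4$ has*
$$\operatorname{Gap}(z^N)\ge MDR/1500.$$
*If $\lambda_k=1$ and $\rho_k=M$, then $\alpha_k=\beta_k/D$, and the projected subgradient method generates the same points.*

Proof: Let $m\in\{0,\dots,N\}$ be the smallest index with $\sum_{k\ge m}\alpha_k^2<1$. Define
$$d_j:=\alpha_{j-1}\quad(j>m),\qquad d_m:=\Big(1-\sum_{k\ge m}\alpha_k^2\Big)^{1/2}.$$
If $m>0$, also put $d_0:=0$, and $d_j:=\min\{\alpha_{j-1},N^{-1/2}\}$ for $0<j<m$. Then
$$0<d_j\le\alpha_{j-1}\quad(j\ge1),\qquad\sum_{j\ge m}d_j^2=1,\qquad\sum_jd_j^2\le2.$$

*The operator.* Write the points of $\mathbb R\times\mathbb R^N\times\mathbb C^{N+1}$ as $x=(x_*,s_1,\dots,s_N,c_0,\dots,c_N)$. Let $F$ be the linear map that multiplies $c_j$ by $\zeta_j\in\mathbb C$ and annihilates the other coordinates. Take $\zeta_j=0$ for $j<m$. For $j\ge m$ take $|\zeta_j|=\omega_j/8$, with
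$$\operatorname{Im}\zeta_j=\kappa\operatorname{Re}\zeta_j>0\ \ \text{for (A3)},\qquad\operatorname{Re}\zeta_j=|\zeta_j|^2\ \ \text{for (A4)}.$$
In both cases $0\le\tau_j\operatorname{Re}\zeta_j\le1/2$.

In the first case, for $c,c'\in\mathbb C$,
$$\langle\zeta_jc,c'\rangle-\langle\zeta_jc',c\rangle\le\kappa\operatorname{Re}\zeta_j\,(|c|^2+|c'|^2),$$
so (A3) follows from (6). In the second case $\langle F(x),x\rangle=\|F(x)\|^2$, which gives (A4).

*The problem.* Let
$$g(x):=\max\{-x_*,\ \|x\|-\tfrac12\},\qquad L_j(x):=\frac{d_j}{16\alpha_{j-1}}(2s_j-\operatorname{Re}c_j),$$
$$\phi(x):=\tfrac14\max\{0,x_*\}+\max\{0,L_1(x),\dots,L_N(x)\},$$
and define $f$ by (2). The set $C$ is a half-ball of diameter 1, and $g$ has a Slater point. Since $\|F\|\le1/8$ and $\|\nabla L_j\|\le\sqrt5/16$, the Lipschitz constant of $f(\cdot,y)$ on $C$ is at most $\frac3{16}+\frac14+\frac{\sqrt5}{16}<1$. So (A1) and (A2) hold.

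*The run.* Define $z^k$ by $x_*=0$, by $s_j=c_j=0$ for $j>k$, and by
$$s_j=-\frac{d_j}8\quad(1\le j\le k),\qquad c_j=\frac{d_j}{16}\prod_{i=j}^{k-1}(1-\alpha_i\zeta_j)\quad(0\le j\le k).$$
The product equals 1 for $j<m$. For $j\ge m$ its modulus is at least $1-\tau_j\operatorname{Re}\zeta_j\ge\frac12$, and at most $\exp(\frac12\sum_{i\ge m}\alpha_i^2)<2$. Hence
$$d_j/32\le|c_j|\le d_j/8\quad(j\le k),\qquad\|z^k\|\le1/4. \tag{15}$$

It follows that $L_j(z^k)\le0$ for all $j$, with equality for $j>k$. Let $e_*$ be the first coordinate vector. For every $\gamma_k\in[0,\frac14]$,
$$u^k:=F(z^k)+\nabla L_{k+1}+\gamma_ke_*\in\partial_2f(z^k,z^k).$$
The sum of the first two terms is orthogonal to $e_*$ and has norm less than $\frac14$. We can therefore choose $\gamma_k$ so that $\|u^k\|=\frac14$.

At $z^k$ the half-space of DPA is $C_k=\{x_*\ge0\}$. Its projection only removes the component along $e_*$, so
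$$x^{k+1}=z^k-\alpha_k\big(F(z^k)+\nabla L_{k+1}\big)=z^{k+1}.$$
This point is feasible and differs from $z^k$. Thus $\{z^k\}$ is a run of DPA. If $\lambda_k=1$, the projection onto $C_k$ lies in $C$, and so it is also the projection onto $C$.

*The gap.* Put $G:=F(z^N)$. Let $y$ have $x_*=0$, the same complex coordinates $c_j$ as $-G/(4\|G\|)$, and $s_j=-|c_j|$. Then $y\in C$ and $\phi(y)=\phi(z^N)=0$. By (15),
$$\operatorname{Gap}(z^N)\ge\langle G,z^N\rangle+\frac{\|G\|}4\ge\frac1{1024}\Big(\sum_{j\ge m}\omega_j^2d_j^2\Big)^{1/2}.$$
Since $\omega_j$ increases with $j$, the last sum is at least $\omega_m^2$. It is also at least $\sum_{k\ge m}\alpha_k^2\omega_{k+1}^2$. It is therefore at least $R_m^2/2$, and $1024\sqrt2<1500$. □

By Theorems 1 and 2, choosing the parameters of DPA reduces to minimizing $R$.

**Corollary 1** *The following hold.*

*i) In the angle-bounded class, let $N\ge\kappa^2$ and $\Lambda:=\ln(e\sqrt N/\kappa)$. All stepsizes have $R\ge\kappa\Lambda/\sqrt{2N}$. The choice*
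$$\alpha_k=\kappa\,(e^{\Lambda/N}-1)\,e^{\Lambda(N-1-k)/N}$$
*has $R\le3\kappa\Lambda/\sqrt N$.*

*ii) In the angle-bounded class, the choice $\alpha_k=\kappa^{1/3}(k+1)^{-2/3}$ has $R\le3(\kappa^2/N)^{1/3}$ for all $N$. Every infinite stepsize sequence has $R>\frac13(\kappa^2/N)^{1/3}$ for infinitely many $N$.*

*iii) In the cocoercive class, all stepsizes have $R\ge\frac12N^{-1/4}$. With $\gamma:=N^{-3/4}$, the choice*
$$\alpha_k=2\gamma+\gamma^2(2N-2k-1)$$
*has $R\le4N^{-1/4}$.*

Proof:

i) In this class $\alpha_k\omega_{k+1}=\kappa(\omega_{k+1}/\omega_k-1)$ and $\omega_N=1$. Hence, for $j\ge m$,
$$\kappa\ln\frac1{\omega_j}\le\sum_{k\ge j}\alpha_k\omega_{k+1}\le\sqrt{N-j}\,\big(R_m^2-\omega_m^2\big)^{1/2}. \tag{16}$$
With $x:=\kappa/\sqrt N$, the case $j=m$ gives $\sqrt2R_m\ge\omega_m+x\ln(1/\omega_m)$. The right-hand side is smallest at $\omega_m=x$, where it equals $x\Lambda$.

For the stated stepsizes, $\omega_0=x/e$ and $\alpha_k\omega_{k+1}=\kappa(e^{\Lambda/N}-1)\le2\kappa\Lambda/N$. So $R_0\le3x\Lambda$.

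ii) Take $m=\lfloor N/2\rfloor$. Then $\tau_m\ge\frac12(\kappa N)^{1/3}$, so $\omega_m\le2(\kappa^2/N)^{1/3}$. Since $\alpha_k\le\kappa$, we have $\omega_{k+1}\le2\omega_k$. Also $\alpha_k\omega_k\omega_{k+1}=\kappa(\omega_{k+1}-\omega_k)$. Therefore
$$\sum_{k\ge m}\alpha_k^2\omega_{k+1}^2\le2\kappa\alpha_m\le4(\kappa^2/N)^{2/3},$$
which proves the upper bound.

Now suppose that some sequence has $R\le\frac13(\kappa^2/N)^{1/3}$ for all large $N$. Let $m$ attain the minimum in (4), and put
$$p:=\lceil2(\kappa N)^{2/3}\rceil,\qquad j:=\max\{m,N-p\}.$$
For large $N$ we have $\sqrt p\,R\le\kappa/2$, so (16) gives $\omega_j>1/2$. Since $\omega_m\le R<1/2$, we must have $j=N-p$. Thus, by concavity of the cube root,
$$t_N-t_{N-p}<\kappa\le\tfrac32(\kappa N)^{1/3}-\tfrac32(\kappa(N-p))^{1/3}.$$
By induction, $t_N\le\frac32(\kappa N)^{1/3}+O(1)$. But then $R\ge\omega_0\ge(\frac23-o(1))(\kappa^2/N)^{1/3}$, a contradiction.

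iii) Put $x:=\tau_m/\sqrt N$. Then
$$R_m^2\ge\omega_m^2\Big(1+\sum_{k\ge m}\alpha_k^2\Big)\ge\frac{1+x^2}{\sqrt N(1+x)}\ge\frac1{2\sqrt N}.$$
For the stated stepsizes, $1/\omega_k=1+\gamma(N-k)$ and $\alpha_k\omega_{k+1}\le3\gamma$. Hence $R_0^2\le10N^{-1/2}$. □

**Remark 1** *The stepsizes in (ii) are square summable and not summable, as Santos and Scheimberg (n.d.) require. Their experiments take $\beta_k$ proportional to $1/k$. Since $R\ge\omega_0$, that choice has worst-case gap at least of order $1/\ln N$, already for 3-cyclically monotone problems. An advantage of geometric over polynomial decay was found for stochastic least squares by Ge et al (2019).*

The constants $\kappa$ and $\nu$ need not be known.

**Corollary 2** *Let $N\ge3$, $q:=N^{1/N}$ and $\beta_k:=D(q-1)q^{N-1-k}$. Under (A1)–(A3), every admissible sequence satisfies*
$$\mathbb E\operatorname{Gap}(z^N)\le600\,MD\Big(\frac{\kappa\ln N}{\sqrt N}+\nu\ln\frac2\nu\Big),$$
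*where the last term is zero if $\nu=0$. In particular, under (A1) and (A2), the expected gap tends to zero as $N\to\infty$ for every problem (2) with $F$ Lipschitz and paramonotone on $C$.*

Proof: Here $\tau_k=q^{N-k}-1$. Therefore
$$\omega_0\le\frac\kappa N,\qquad\alpha_k\omega_{k+1}\le\kappa(q-1)\le\frac{2\kappa\ln N}N,\qquad\frac{\omega_{k+1}}{\omega_k}\le q<2.$$
Put $\eta:=\kappa/\sqrt N+\nu$. The bound is trivial if $\eta\ge1$. Otherwise let $m$ be the largest index with $\omega_m\le\eta$. Then $\omega_m>\eta/2\ge\nu/2$ and $R_m\le\eta+2\kappa\ln N/\sqrt N$. Theorem 1 gives the bound. The last assertion follows from Lemma 1(iii), since $\nu>0$ is arbitrary. □

For Lipschitz monotone operators, the hypothesis behind Corollary 2 is necessary if the method is to work for all constant shifts of $F$ and all compact convex subsets of $C$.

**Proposition 4** *Let $F$ be Lipschitz and monotone on $C$, and let $f(x,y)=\langle F(x),y-x\rangle$. Suppose that, for some $\delta>0$, inequality (5) fails for every $\kappa$. Then $C$ contains a two-dimensional disc, with center $o$, that has the following property. For the operator $F-F(o)$ on this disc, the projected subgradient method started on the boundary circle has a constant positive gap, whatever the stepsizes.*

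Proof: Choose a triangle violating (5) for each integer $\kappa$. By (6), $|\Delta|$ is at most a constant times the squared perimeter, so the perimeters stay bounded away from zero. Passing to a limit gives a triangle with vertices $x_1,x_2,x_3$ for which $\Sigma=0$ and $\Delta>0$. By (6), these vertices are not collinear.

Let $G$ be the component of $F$ parallel to their plane, and let $B$ be the affine map that agrees with $G$ at the vertices. The quadratic form of the linear part of $B$ vanishes on the three edge directions. This linear part is therefore $\theta J$, where $J$ is the rotation by a right angle. We have $\theta\ne0$ because $\Delta\neq0$.

The map $G-B$ is monotone on the triangle and vanishes at the vertices. At a relative interior point $x$, the three numbers $\langle G(x)-B(x),x-x_i\rangle$ are thus nonnegative, and a positive combination of them is zero. Hence $G(x)=B(x)$.

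Take a disc of center $o$ and radius $r$ inside the triangle. From a point of its boundary circle, the planar component of the step is tangent to the circle. The projection therefore returns to the circle, where the gap equals $|\theta|r^2$. □

## 5. Conclusion

For angle-bounded and cocoercive problems satisfying (A1) and (A2), the quantity (4) describes, up to absolute constants, the worst-case gap of the last iterate for all prescribed stepsizes. On angle-bounded problems, geometric stepsizes reach expected gap $\epsilon MD$ in $O(\kappa^2\epsilon^{-2}\ln^2(e/\epsilon))$ iterations. For small $\epsilon$, no prescribed parameters of DPA do better in the worst case.

The results have several limits. They assume monotonicity, so they do not cover all the pseudomonotone problems on which DPA converges. They count outer iterations and not reflections. The lower bounds concern this method only, and use examples that depend on $N$ and the stepsizes, in dimension $3N+3$. For $f(x,y)=\phi(y)-\phi(x)$, the known bounds on function values remain better.

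## References

Allen-Zhu, Z. (2018), How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Advances in Neural Information Processing Systems*, 31.

Baillon, J.-B., Haddad, G. (1977), Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones, *Israel Journal of Mathematics*, 26, 137-150.

Bassily, R., Feldman, V., Guzmán, C., Talwar, K. (2020), Stability of stochastic gradient descent on nonsmooth convex losses, *Advances in Neural Information Processing Systems*, 33.

Behling, R., Bello-Cruz, Y., Iusem, A., Liu, D., Santos, L.-R. (2025), On circumcentered direct methods for monotone variational inequality problems, arXiv:2506.17814.

Bello Cruz, J.Y., Iusem, A.N. (2010), Convergence of direct methods for paramonotone variational inequalities, *Computational Optimization and Applications*, 46, 247-263.

Beretta, G., Cesari, T., Colomboni, R., Paudice, A. (2026), Sharp last-iterate bounds for the stochastic subgradient method, arXiv:2611.27922.

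Bravo, M., Cominetti, R. (2024), Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds, *SIAM Journal on Control and Optimization*, 62, 191-219.

Brézis, H. (1973), *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam.

Brézis, H., Browder, F.E. (1975), Nonlinear integral equations and systems of Hammerstein type, *Advances in Mathematics*, 18, 115-147.

Chen, L., Luo, L. (2024), Near-optimal algorithms for making the gradient small in stochastic minimax optimization, *Journal of Machine Learning Research*, 25.

Defazio, A., Cutkosky, A., Mehta, H., Mishchenko, K. (2023), Optimal linear decay learning rate schedules and further refinements, arXiv:2310.07831.

Ge, R., Kakade, S.M., Kidambi, R., Netrapalli, P. (2019), The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares, *Advances in Neural Information Processing Systems*, 32.

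Gorbunov, E., Taylor, A., Gidel, G. (2022), Last-iterate convergence of optimistic gradient method for monotone variational inequalities, arXiv:2205.08446.

Jain, P., Nagaraj, D., Netrapalli, P. (2021), Making the last iterate of SGD information theoretically optimal, *SIAM Journal on Optimization*, 31, 1108-1130.

Konnov, I.V. (1998), A combined relaxation method for variational inequalities with nonlinear constraints, *Mathematical Programming*, 80, 239-252.

Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A. (2009), Robust stochastic approximation approach to stochastic programming, *SIAM Journal on Optimization*, 19, 1574-1609.

Peypouquet, J., Sorin, S. (2010), Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *Journal of Convex Analysis*, 17, 1113-1163.

Santos, P.S.M., Scheimberg, S. (2011), An inexact subgradient algorithm for equilibrium problems, *Computational & Applied Mathematics*, 30, 91-107.

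Santos, P.S.M., Scheimberg, S. (n.d.), A double-projection algorithm for equilibrium problems.

Shamir, O., Zhang, T. (2013), Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proceedings of the 30th International Conference on Machine Learning*, 71-79.

Zamani, M., Glineur, F. (2023), Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.
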